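# Minimax Rates for Robust Sparse Reduced Rank Regression with Dependent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of sparse reduced rank regression when the noise has only a bounded $(1+\delta)$th moment. The rate is exact up to constants under both Frobenius and nuclear norms. It holds on every bounded fixed design with well-behaved sparse eigenvalues, once the sample size is nearly linear in the number of active covariates. It depends on the number $m$ of responses whose errors may depend on one another. We obtain it for every $m$, with one estimator that knows neither $m$ nor the dependence structure. This settles the rate suggested by Tan, Sun and Witten (2018): it is unattainable under their assumptions, and it is attainable, and sometimes improvable, for independent errors. Under their noise assumption, we also give a polynomial-time estimator that improves their nuclear norm bound, their sample size requirement and, for $\delta<1$, their Frobenius norm bound, each by a polynomial factor.

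## 1 Introduction

Studies with many responses often find that a few factors, each involving few variables, explain most of the association with the covariates. Sparse reduced rank regression is designed to recover such factors. The noise in these studies is seldom ideal. Gene expression levels and asset returns have heavy tails, and a single shock may affect many responses at once.

Tan, Sun and Witten (2018) considered a $p\times q$ coefficient matrix $A^*$ of rank $r$ whose left and right singular vectors are $s_u$-sparse and $s_v$-sparse. They assumed a bounded $(1+\delta)$th moment for each noise entry and allowed any dependence among the responses. Let $\delta\le1$ and $\alpha=\delta/(1+\delta)$. For the Huber loss with nuclear and $\ell_1$ penalties, their Theorem 1 gives

$$
\|\hat A-A^*\|_F\lesssim\sqrt{rs_us_v}\Big\{\frac{\log(pq)}n\Big\}^{\alpha},\qquad
\|\hat A-A^*\|_*\lesssim rs_us_v\Big\{\frac{\log(pq)}n\Big\}^{\alpha}.\tag{1}
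$$

It requires $n\gtrsim s^2\log(pq)$, where $s\le rs_us_v$ is the number of nonzero coefficients. By counting parameters, they suggested that the optimal Frobenius rate is

$$
\sqrt{r(s_u+s_v)}\,\{\log(pq)/n\}^{\alpha},\tag{2}
$$

and attributed the gap to convex relaxation.

Optimal or nearly optimal rates for related low rank and sparse classes are known for independent Gaussian errors (Bunea et al., 2012; Ma et al., 2020). She and Chen (2017) treat outliers through a mean shift model. Without a variance, the rate $(d/n)^\alpha$ is known for a $d$-dimensional mean (Cherapanamjeri et al., 2022) and for unstructured regression with one response and a random design (Sun et al., 2020; Tajdini et al., 2026). Sun et al. (2020) and Zhou et al. (2026) also study sparse regression with one response. The general minimax theory of Li and Neykov (2026) assumes a scalar response, a random design and a finite variance. These results leave a question open: how much can heavy-tailed responses gain from sharing a sparse low rank structure?

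In this paper, we answer the question at every level $m$ of dependence, from independent errors ($m=1$) to the setting of Tan et al. ($m=q$). The table shows the worst case over the model. It omits logarithms and the common factor $n^{-\alpha}$ in the errors.

| Result | Frobenius error | Nuclear error | Sample size |
|---|---|---|---|
| Tan et al. (2018), any $m$ | $\sqrt{rs_us_v}$ | $rs_us_v$ | $(rs_us_v)^2$ |
| Theorems 1 and 2, minimax | $\sqrt{rs_v}\,\{1+s_u(1\wedge m/s_v)\}^\alpha$ | $\sqrt r\times$ Frobenius | $rs_u$ |
| Theorem 3, polynomial time, any $m$ | $\sqrt{rs_v}\,s_u^\alpha$ | $\sqrt r\times$ Frobenius | $rs_u^{3/2}$ |

To our knowledge, the dependence on $m$ is new even when the variance is finite.

Our construction builds on estimation by testing (see Birgé, 2006), truncated sums (Catoni, 2012), and the splitting of a dependency graph into independent sets (Janson, 2004). Since the graph is unknown, we estimate it together with $A^*$. We then use universal hashing (Carter and Wegman, 1979) to find groups of responses that are independent in both the true and the estimated graph. Hashing keeps the number of candidate groups small enough to give the exact logarithmic terms.

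**Notation:** We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The submatrix of $M$ with columns in $J$ is $M_{\cdot J}$. The rows of the design $X$ are $x_i^T$, and $\|u\|_X=\|Xu\|_2/\sqrt n$. The letter $C$ denotes a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Throughout, $0<\delta\le1$, $\alpha=\delta/(1+\delta)$, and $t\ge3\vee\log(pq)$ is the confidence parameter.

## 2 Robust Estimation with Dependent Responses

### 2.1 Formulation

We observe $Y\in\mathbb R^{n\times q}$ from the model

$$Y=XA^*+E,$$

where $X\in[-1,1]^{n\times p}$ is fixed. The matrix $A^*$ belongs to the class $\mathcal A$ of sums $\sum_{k=1}^r\lambda_ku_kv_k^T$ with $\lambda_k\ge0$, orthonormal $s_u$-sparse vectors $u_k$, and orthonormal $s_v$-sparse vectors $v_k$. Here $s_u\le p$ and $s_v\le q$. Each column of such a matrix is $K$-sparse, where $K=rs_u$.

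Let $\nu$ be the noise scale in Condition 1 below. Let $\psi_\tau(z)=\operatorname{sign}(z)(|z|\wedge\tau)$ be the derivative of the Huber loss $\ell_\tau(z)=\int_0^z\psi_\tau(y)\,dy$. We look for a matrix in $\mathcal A$ whose residuals meet two requirements. The first is that they have no large robust correlation with any direction in a given cone.

**Definition 1** (Cone Test). Let $\mathcal K\subset\mathbb R^N$ be closed under positive scaling, and let $w\ge1$. Fix a maximal $1/4$-separated subset $\mathcal N(\mathcal K)$ of $\{d\in\mathcal K:\|d\|_2\le2\}$. For integers $l\ge0$, put

$$\rho_l=2^{l+8}(N\vee w)^{1/2-\alpha}w^\alpha,\qquad \tau_l=\rho_l^2/(2^{l+8}w).$$

A vector $y$ *passes the $(\mathcal K,w)$-test* if

$$\Big|\sum_{i=1}^N\psi_{\tau_l}\big(\psi_{16}(\rho_ld_i)\,y_i\big)\Big|\le\rho_l^2/16\qquad\text{for all } l\ge0,\ d\in\mathcal N(\mathcal K).$$

The second requirement is that the rows with large residuals do not dominate any sparse direction of the design.

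**Definition 2** (Admissible Residual). A vector $y\in\mathbb R^n$ is *admissible* if $\sum_{i:|y_i|>8}(x_i^Tu)^2\le\|Xu\|_2^2/4$ for every $2K$-sparse $u$.

We next specify the cones. Fix a prime $q'\in[q,2q]$. For $m\in[q]$, consider the maps

$$f_{a,b}(j)=\{(aj+b)\bmod q'\}\bmod 4m,\qquad j\in[q],\tag{3}$$

indexed by integers $1\le a<q'$ and $0\le b<q'$. An *$m$-pattern* is a nonempty set $\Omega\subset B\times[2r]$, where $B$ is a level set of one of these maps. Write $J(\Omega)\subset[q]$ for its projection on the first coordinate. Let $\mathcal K_\Omega$ consist of the matrices $(XUV^T)_{\cdot J(\Omega)}$, viewed as vectors, where $U\in\mathbb R^{p\times2r}$ has $s_u$-sparse columns and $V\in\mathbb R^{q\times2r}$ is supported in $\Omega$. Set

$$W_m(k)=(k\wedge r)s_u\log\frac{ep}{s_u}+k\log\Big(e+\frac{qr}{mk}\Big)+t.$$

Let $C_1$ be a large universal constant. For $A\in\mathcal A$ and a graph $\Gamma$ on $[q]$, call $(A,\Gamma)$ *feasible* if $Z=(Y-XA)/\nu$ has the following two properties.

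1. Every column of $Z$ is admissible.
2. For every $m\in[q]$ and every $m$-pattern $\Omega$ such that $J(\Omega)$ contains no edge of $\Gamma$, the matrix $Z_{\cdot J(\Omega)}$ passes the $(\mathcal K_\Omega,C_1W_m(|\Omega|))$-test.

Our estimator $(\hat A,\hat\Gamma)$ is any solution of

$$\text{minimize the maximum degree of }\Gamma,\qquad\text{subject to }(A,\Gamma)\text{ feasible}.\tag{4}$$

If no pair is feasible, we set $\hat A=0$. Problem (4) uses $r,s_u,s_v,\nu$ and $\delta$, but no information about the dependence.

### 2.2 Algorithm

We do not know how to solve (4) in polynomial time. When the dependence is unrestricted, a convex program can replace it. For an integer $h\in[p]$, define the norm

$$\mathcal P_h(a)=\|a\|_1/\sqrt h+\|a\|_2+\|a\|_X.$$

The first two terms form a sparse group lasso penalty (Simon et al., 2013). The third absorbs the truncation bias, which is then paid once per response rather than once per coefficient.

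**Algorithm 1.** Given $h$, $\tau$ and $\lambda$:

1. For each $j\in[q]$, compute
$$\tilde A_{\cdot j}\in\operatorname*{argmin}_{a\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell_\tau(Y_{ij}-x_i^Ta)+\lambda\mathcal P_h(a).\tag{5}$$
2. Let $\check A$ be a best approximation to $\tilde A$ of rank at most $r$ in Frobenius norm.

The algorithm consists of $q$ second-order cone programs and one singular value decomposition.

## 3 Statistical Theory

We impose two conditions on the noise.

**Condition 1** (Bounded Moment). The rows of $E$ are independent and centered, and $\mathbb E|E_{ij}|^{1+\delta}\le\nu^{1+\delta}$ for all $i,j$.

**Condition 2** (Dependence Level $m$). There is a graph $\Gamma^*$ on $[q]$ of maximum degree less than $m$ such that, for each $i$ and each set $J$ containing no edge, the variables $(E_{ij})_{j\in J}$ are mutually independent.

Condition 1 is the noise assumption of Tan et al. (2018). A moment of order above two implies it with $\delta=1$. Condition 2 holds, for example, when the responses form unknown independent blocks of size at most $m$. It is no restriction when $m=q$.

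**Condition 3** (Sparse Eigenvalues). There are $\kappa_-,\kappa_+>0$ such that $\kappa_-\le\|u\|_X^2\le\kappa_+$ for every $2K$-sparse unit vector $u$.

Note that $\kappa_-\le1$. Under this condition the true noise is admissible at a nearly linear sample size.

**Lemma 1.** *Suppose that Conditions 1 and 3 hold and that, for a large enough $C$,*

$$n\ge C\kappa_+\kappa_-^{-2}K\{\log^2(2K)\log(2p)\log(2n)+t\}.\tag{6}$$

*Then each column of $E/\nu$ is admissible with probability at least $1-e^{-3t}$.*

Our main results are stated in terms of $R_m=\nu\sqrt{rs_v}\,(H_m/n)^\alpha$, where

$$H_m=\Big(1\wedge\frac m{s_v}\Big)s_u\log\frac{ep}{s_u}+\log\frac{eq}{s_v}+\Big(1\wedge\frac m{rs_v}\Big)t.$$

**Theorem 1** (Upper Bound). *Let $A^*\in\mathcal A$ and $m\in[q]$, and suppose that Conditions 1–3 and (6) hold. With probability at least $1-e^{-t}$, every solution of (4) satisfies*

$$\frac{\|X(\hat A-A^*)\|_F}{\sqrt n}\lesssim R_m,\qquad\|\hat A-A^*\|_F\lesssim\frac{R_m}{\sqrt{\kappa_-}},\qquad\|\hat A-A^*\|_*\lesssim\frac{\sqrt r\,R_m}{\sqrt{\kappa_-}}.$$

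**Theorem 2** (Lower Bound). *Let $X\in[-1,1]^{n\times p}$ be arbitrary and let $m\in[q]$. Assume that $p\ge64rs_u$, $q\ge64rs_v$ and $n\ge s_u\log(ep/s_u)+t$. There is $c_\delta>0$, depending only on $\delta$, with the following property. For every possibly randomized estimator $\bar A$, there are $A^*\in\mathcal A$ and noise satisfying Conditions 1 and 2 such that*

$$\mathbb P\big(\|\bar A-A^*\|_F\ge c_\delta R_m\big)>e^{-t}.$$

*The same statement holds for the nuclear norm with $c_\delta\sqrt r\,R_m$.*

Thus, when $\kappa_-$ and $\kappa_+$ are of constant order, the minimax rates are $R_m$ and $\sqrt r\,R_m$. To compare them with (2), take $t=\log(pq)$ and ignore logarithms.

* **Unrestricted dependence.** Here $R_q$ has order $\sqrt{rs_v}\,(s_u/n)^\alpha$. When $s_u=s_v$, this exceeds (2) by the factor $s_u^\alpha$, so no estimator attains (2). For $\delta=1$, the product $s_us_v$ in the Frobenius bound of (1) is therefore unavoidable. The proof shows that this remains true for Gaussian noise.
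* **Independent errors.** Here $R_1$ has order $\sqrt r\,s_v^{1/2-\alpha}\{(s_u+s_v)/n\}^\alpha$. This never exceeds (2), and it is of smaller order when $\delta<1$ and $s_u\gg s_v$.
* **Intermediate dependence.** For $\delta=1$, $R_m^2$ has order $r\{(m\wedge s_v)s_u+s_v\}/n$. Dependence raises the cost of the left singular vectors and leaves the cost of the right ones unchanged.

Tan et al. (2018) observed that the effective dimension $rs_us_v$ in (1) does not vary with $\delta$. At the minimax rate, the corresponding quantity is $rs_vs_u^{2\alpha}$, which does vary.

There is no conflict with the lower bound of Sun et al. (2020, Theorem 4), which displays a factor $\sqrt s$. That factor is multiplied by a design constant that is at most $\sqrt{\kappa_+/s}$. Tajdini et al. (2026) note the same cancellation in low dimensions.

We now turn to Algorithm 1. Let $s$ and $g$ be the numbers of nonzero entries and nonzero columns of $A^*$, so that $s\le rs_us_v$ and $g\le rs_v$. Let $\bar k\in[p]$ be such that all columns of $A^*$ are $\bar k$-sparse. The choice $\bar k=rs_u\wedge p$ is always valid.

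**Condition 4** (Restricted Eigenvalue). There is $\kappa>0$ such that $\|u\|_X^2\ge\kappa\|u\|_2^2$ whenever $\|u\|_1\le10\sqrt{\bar k}\,\|u\|_2$.

This is the strong restricted eigenvalue condition of Bellec et al. (2018), and it forces $\kappa\le1$. Tan et al. (2018) work with a localized Hessian condition, which they derive from a restricted eigenvalue condition on $X^TX/n$. The latter condition, at a large enough order, also gives Conditions 3 and 4. Indeed, applying it to matrices with one nonzero column bounds the sparse eigenvalues. If the smallest $k$-sparse eigenvalue is $\kappa_0$, then averaging $k$ independent signed coordinate vectors of length $\|u\|_1$ and mean $u$ (Maurey's argument) gives $\|u\|_X^2\ge\kappa_0\|u\|_2^2-\|u\|_1^2/k$. Hence $k\ge200\bar k/\kappa_0$ gives Condition 4 with $\kappa=\kappa_0/2$.

Let $\phi$ bound $\|u\|_X^2$ over $\bar k$-sparse unit vectors, where $\phi=\infty$ is allowed. Put

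$$L_h=h\log(ep/h)+\{(\phi\wedge h)+\sqrt h\}\,t,\qquad\text{so that } L_h\le4ht.$$

**Theorem 3** (Polynomial-Time Estimator). *Let $A^*\in\mathcal A$ and $h\in[\bar k]$, and suppose that Conditions 1 and 4 hold. For large enough universal constants $C_2$ and $C$, let*

$$\tau=\nu(n/L_h)^{1-\alpha},\qquad\lambda=C_2\nu(L_h/n)^\alpha,\qquad n\ge C\kappa^{-1}\bar k\sqrt h\,t.$$

*With probability at least $1-e^{-t}$, every zero column of $A^*$ is zero in $\tilde A$, and*

$$\|\tilde A-A^*\|_F+\|\check A-A^*\|_F+r^{-1/2}\|\check A-A^*\|_*\lesssim\kappa^{-1}\nu\sqrt{g+s/h}\,(L_h/n)^\alpha.$$

The choice $h=1$ recovers the Frobenius bound in (1), with $\bar k$ in place of $s^2$ in the sample size. The choice $h=s_u$ gives the bound $\kappa^{-1}\nu\sqrt{rs_v}\,(s_ut/n)^\alpha$. This improves (1) by $s_u^{1/2-\alpha}$ in Frobenius norm and, with the rank truncation, by $s_u^{1-\alpha}\sqrt{s_v}$ in nuclear norm.

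If $\kappa$ and $\phi$ are of constant order and $t\lesssim\sqrt{s_u}\log(ep/s_u)$, then $L_{s_u}\lesssim s_u\log(ep/s_u)$. Algorithm 1 is then minimax optimal for every $m\ge s_v$. This covers $t=\log(pq)$ whenever $q$ is polynomial in $p$.

The method of Lepski (1991) removes the need to know $s_u$.

**Corollary 1.** *Let $A^*\in\mathcal A$, and assume Conditions 1 and 4 and $n\ge C\kappa^{-1}\bar k^{3/2}t$. For each column, let $a_h$ solve (5) with the tuning of Theorem 3, and put $\zeta_h=21C_2\kappa^{-1}\nu(L_h/n)^\alpha$. Use the smallest $h$ such that $\|a_h-a_{h'}\|_2\le2\zeta_{h'}$ for all $h\le h'\le\bar k$. Then the conclusion of Theorem 3 holds with right-hand side $\kappa^{-1}\nu\sqrt{rs_v}\,(L_{s_u}/n)^\alpha$.*

## 4 Discussion

We have found the minimax rate of sparse reduced rank regression as a joint function of the structure, the tails and the dependence. Sharing a left singular vector among $s_v$ responses is worth about $\lceil s_v/m\rceil$ independent copies of the data. When $m\ge s_v$ this benefit disappears, and a convex program fitted to each response separately is optimal under the conditions above.

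Our study is theoretical, and both estimators use $\nu$ and $\delta$. For $m\ll s_v$, the estimator that we prove optimal is not computationally efficient. This leaves the following question.

> *How much of the gain from weakly dependent responses can be realized in polynomial time?*

## Appendix A Proof of Lemma 1

In all upper bound proofs we rescale so that $\nu=1$. The standard inequalities that we use are stated in Appendix F.

Let $e$ be a column of $E$ and let $b_i=1(|e_i|>8)$, so that $\mathbb Eb_i\le1/8$. Define

$$Z=\sup_u\Big|\sum_i(b_i-\mathbb Eb_i)(x_i^Tu)^2\Big|,$$

where $u$ ranges over $2K$-sparse unit vectors. Write $\Lambda=\log^2(2K)\log(2p)\log(2n)$. Symmetrization and Lemma 8, applied to the vectors $b_ix_i$, give $\mathbb EZ\lesssim\sqrt{K\Lambda n\kappa_+}$.

We have $(x_i^Tu)^2\le2K$ and $\sum_i(x_i^Tu)^4\le2Kn\kappa_+$. By Lemma 7(b) and (6), with probability at least $1-e^{-3t}$,

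$$Z\le C\sqrt{Kn\kappa_+(\Lambda+t)}+CKt\le n\kappa_-/8.$$

On this event, $\sum_ib_i(x_i^Tu)^2\le\|Xu\|_2^2/8+Z\le\|Xu\|_2^2/4$. ∎

## Appendix B Proof of Theorem 1

We use two lemmas, proved in Appendix E.

**Lemma 2** (Properties of the Cone Test). *In the setting of Definition 1:*

*(a) If $|\mathcal N(\mathcal K)|\le e^w$, then a vector $y$ with independent centered entries and $\mathbb E|y_i|^{1+\delta}\le1$ passes the test with probability at least $1-e^{-w}$.*

*(b) Suppose that $y$ and $y'$ pass the test and that $d=y-y'\in\mathcal K$. Let $I=\{i:|y_i|\vee|y_i'|\le8\}$. If $\sum_{i\in I}d_i^2\ge\|d\|_2^2/2$, then $\|d\|_2<\rho_0$.*

**Lemma 3** (Entropy). *If $\mathcal K$ is the union of $S$ images of $\mathbb R^\ell$ under polynomial maps of degree at most two, then $|\mathcal N(\mathcal K)|\le Se^{C\ell}$.*

**Feasibility of the truth.** Consider any $m\in[q]$. The maps (3) have at most $4q^3$ nonempty level sets in total. Each has size at most $\lceil q'/(4m)\rceil\le q/m$. The number of $m$-patterns of size $k$ is therefore at most

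$$4q^3\{2eqr/(mk)\}^k\le e^{CW_m(k)}.$$

For such a pattern, $\mathcal K_\Omega$ involves at most $k\wedge2r$ columns of $U$. Lemma 3 applies with $S=\binom p{s_u}^{k\wedge2r}$ and $\ell=(k\wedge2r)s_u+k$. It gives $|\mathcal N(\mathcal K_\Omega)|\le e^{CW_m(k)}$.

If $J(\Omega)$ contains no edge of $\Gamma^*$, the entries of $E_{\cdot J(\Omega)}$ are independent. Since $W_m(k)\ge k+t$, Lemma 2(a) shows that, for $C_1$ large, some required test fails with probability at most

$$\sum_{m\le q}\sum_{k\ge1}e^{-k-3t}\le qe^{-3t}.$$

By Lemma 1, $(A^*,\Gamma^*)$ is thus feasible with probability at least $1-2qe^{-3t}\ge1-e^{-t}$. We work on this event, and $m$ now denotes the level in Condition 2. By minimality, $\hat\Gamma$ has maximum degree less than $m$.

**Groups that are independent in both graphs.** Write $\hat A-A^*=UV^T$, where $U$ has $2r$ columns, each $s_u$-sparse, and $V$ has at most $2rs_v$ nonzero entries. Let $\hat E=Y-X\hat A$ and $D=E-\hat E=XUV^T$.

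Draw $(a,b)$ uniformly in (3). For $j\ne j'$, the pair $(aj+b,aj'+b)$ is uniform over pairs of distinct residues modulo $q'$. Hence

$$\mathbb P\{f_{a,b}(j)=f_{a,b}(j')\}\le\frac{\lceil q'/(4m)\rceil-1}{q'-1}\le\frac1{4m}.$$

Call $j$ *isolated* if none of its neighbors in $\Gamma^*\cup\hat\Gamma$ has the same value of $f_{a,b}$. There are fewer than $2m$ neighbors, so $j$ is isolated with probability at least $1/2$. We may therefore fix $(a,b)$ such that

$$\sum_{j\text{ isolated}}\|D_{\cdot j}\|_2^2\ge\|D\|_F^2/2.\tag{7}$$

For $0\le c<4m$, let

$$\Omega_c=\{(j,l):V_{jl}\ne0,\ j\text{ isolated},\ f_{a,b}(j)=c\},\qquad k_c=|\Omega_c|,\qquad J_c=J(\Omega_c).$$

Then $\sum_ck_c\le2rs_v$, and every isolated $j$ with $D_{\cdot j}\ne0$ lies in some $J_c$.

**Error within a group.** If $k_c>0$, then $\Omega_c$ is an $m$-pattern and $J_c$ contains no edge of either graph. Both $E_{\cdot J_c}$ and $\hat E_{\cdot J_c}$ therefore pass the corresponding test, and $D_{\cdot J_c}\in\mathcal K_{\Omega_c}$.

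Each column of $\hat A-A^*$ is $2K$-sparse, and the columns of $E$ and $\hat E$ are admissible. For every $j$, the rows with $|E_{ij}|\vee|\hat E_{ij}|\le8$ thus carry at least half of $\|D_{\cdot j}\|_2^2$. Moreover, $n|J_c|\le nk_c$, and $W_m(k_c)\lesssim k_cs_ut\lesssim nk_c$ by (6). Lemma 2(b) gives

$$\|D_{\cdot J_c}\|_F^2\lesssim(nk_c)^{1-2\alpha}W_m(k_c)^{2\alpha}.\tag{8}$$

**Summing over groups.** We have

$$\sum_c(k_c\wedge r)\le(2rs_v)\wedge(4mr),\qquad\#\{c:k_c>0\}\le(2rs_v)\wedge(4m).$$

The function $k\mapsto k\log\{e+qr/(mk)\}$, extended by zero at $k=0$, is concave and increasing. By Jensen's inequality, its sum over the $4m$ values $k_c$ is at most $2rs_v\log(e+2q/s_v)$. These three bounds give

$$\sum_{c:k_c>0}W_m(k_c)\lesssim rs_vH_m.$$

By (7), (8) and Hölder's inequality,

$$\|D\|_F^2\lesssim(nrs_v)^{1-2\alpha}(rs_vH_m)^{2\alpha}=nR_m^2.$$

This is the first claim. The second follows by applying Condition 3 to each column. The third follows because $\hat A-A^*$ has rank at most $2r$. ∎

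## Appendix C Proof of Theorem 2

We rescale so that $\nu=6$. For $0<\epsilon\le1/2$, put $\eta=\epsilon^\alpha$ and $\sigma=\eta\sqrt{s_v}$. The next two lemmas are proved in Appendix E.

**Lemma 4** (Noise Distributions). *There are distributions $P_\theta$, $\theta\in\mathbb R$, and $Q$, with means $\theta$ and $0$ and with central $(1+\delta)$th absolute moments at most $6^{1+\delta}$, such that*

$$\mathrm{KL}(P_\theta\|Q)\le C_\delta\,\epsilon\,(1+|\theta|/\eta)^{1+1/\alpha}.$$

**Lemma 5** (Random Sparse Frames). *Let $d\ge64rk$. Draw $rk$ indices from $[d]$ uniformly without replacement, and assign $k$ consecutive draws to each column of $U\in\mathbb R^{d\times r}$. Put independent symmetric values $\pm k^{-1/2}$ in these positions and zeros elsewhere. For every possible value $U'$ of $U$, we have $\mathbb P(\|U-U'\|_F^2<r)\le e^{-\beta}$, where*

$$\beta=\frac{rk}2\log\frac d{4k}\ge\log4\ \vee\ \frac{rk}4\log\frac{ed}k.$$

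Let $U_0$ consist of the first $r$ coordinate vectors of $\mathbb R^p$. Let $V_0\in\mathbb R^{q\times r}$ have columns with disjoint supports of size $s_v$ and nonzero entries $s_v^{-1/2}$.

We give three constructions, each with its own $\epsilon$. Each forces a Frobenius error of at least $\sigma\sqrt r/2$, and a nuclear error of at least $\sigma r/4$, with worst-case probability exceeding $e^{-t}$.

**Left singular vectors.** Let $A=\sigma UV_0^T$, with $U$ drawn as in Lemma 5 for $(d,k)=(p,s_u)$. Then $A\in\mathcal A$.

Divide each of the $r$ blocks of $s_v$ identical nonzero columns into $\lceil s_v/m\rceil$ groups of size at most $m$. For one column $j$ in each group, draw the entries $Y_{ij}$ independently from $P_{(XA)_{ij}}$, and copy this column to the rest of its group. Draw all entries of the remaining columns independently from $Q$. Conditions 1 and 2 hold, with $\Gamma^*$ a disjoint union of cliques.

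There are $G=r\lceil s_v/m\rceil$ groups. In block $l$ we have $(XA)_{ij}/\eta=x_i^TU_{\cdot l}$. Given the support of $U$, this is a Rademacher sum with variance at most one. Discard the copied columns, and compare the law of the remaining data with a product of copies of $Q$. Lemma 4 and Khintchine's inequality bound the mutual information by

$$I(A;Y)\le C_\delta'\,\epsilon nG,\qquad C'_\delta\ge1.\tag{9}$$

Choose $\epsilon=\beta/(4C_\delta'nG)$. The assumption on $n$ gives $\epsilon\le1/2$.

Any two prior values satisfy

$$\sigma^2\|U-U'\|_F^2=\|A-A'\|_F^2\le2\sigma\|A-A'\|_*.$$

By Lemma 5, every open Frobenius ball of radius $\sigma\sqrt r/2$ has prior mass at most $e^{-\beta}$. The same holds for every open nuclear ball of radius $\sigma r/4$. In either norm, Lemma 10 shows that the error is below the stated radius with average probability at most $(\beta/4+\log2)/\beta\le3/4$. Since $1/4>e^{-t}$, the claim holds with

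$$\epsilon\ge c_\delta\,(1\wedge m/s_v)\,s_u\log(ep/s_u)/n.$$

**Right singular vectors.** Let $A=\sigma U_0V^T$, with $V$ drawn as in Lemma 5 for $(d,k)=(q,s_v)$. Draw all entries of $Y$ independently, using $P_{(XA)_{ij}}$ in the nonzero columns of $A$ and $Q$ elsewhere.

The zero columns contribute nothing to the divergence from the product of copies of $Q$. In the other columns, $|(XA)_{ij}|\le\eta$. Thus (9) holds with $G=rs_v$. The same choice of $\epsilon$ is at most $1/2$ because $n\ge\log q$. The preceding argument proves the claim with

$$\epsilon\ge c_\delta\log(eq/s_v)/n.$$

**Confidence level.** We adapt the two-point construction of Devroye et al. (2016). Let $A_1=\sigma U_0V_0^T$. Divide its nonzero columns into $G=\lceil rs_v/m\rceil$ groups of size at most $m$, and take

$$\epsilon=\frac t{3nG}\ge\Big(1\wedge\frac m{rs_v}\Big)\frac t{6n}.$$

Note that $\epsilon\le1/3$. For $j$ in group $c$, set $Y_{ij}=(XA_1)_{ij}B_{ic}/\epsilon$, where the $B_{ic}$ are independent Bernoulli$(\epsilon)$ variables. Set the other columns to zero. Then $\mathbb EY=XA_1$ and $\mathbb E|Y_{ij}|^{1+\delta}\le\eta^{1+\delta}\epsilon^{-\delta}=1$, so Conditions 1 and 2 hold. Moreover,

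$$\mathbb P(Y=0)\ge(1-\epsilon)^{nG}\ge e^{-2t/3}.$$

Under $A^*=0$ and $E=0$, we have $Y=0$ surely. Fix either norm. On input $Y=0$, the estimator is at distance at least $\|A_1\|/2$ from a fixed one of $0$ and $A_1$ with probability at least $1/2$. The claim follows because $\|A_1\|_F=\sigma\sqrt r$, $\|A_1\|_*=\sigma r$ and $e^{-2t/3}/2>e^{-t}$.

The largest of the three values of $\epsilon$ is at least $c_\delta H_m/n$. Since $\sigma\sqrt r=\sqrt{rs_v}\,\epsilon^\alpha$, the theorem follows. ∎

For $\delta=1$, the laws $P_\theta=N(\theta,1)$ and $Q=N(0,1)$ satisfy Lemma 4. The first two constructions then have Gaussian noise with identically distributed rows.

## Appendix D Proofs of Theorem 3 and Corollary 1

Fix a column, with coefficient vector $a^*$ and noise $e$. Write $L=L_h$, $z_i=\psi_\tau(e_i)$ and $b_i=1(|e_i|>\tau/2)$. With $\nu=1$, we have $\tau^{-\delta}=\tau L/n=(L/n)^\alpha$.

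**Lemma 6** (Score and Curvature). *With probability at least $1-2e^{-3t}$, every $u\in\mathbb R^p$ satisfies*

$$\frac{|z^TXu|}n\le\frac\lambda2\mathcal P_h(u),\qquad\frac1n\sum_ib_i(x_i^Tu)^2\le\frac{4L}n\|u\|_X^2+\frac{C\sqrt h\,t}n\|u\|_1^2.$$

**Cone property.** Work on this event, and let $F$ be the objective in (5). Consider any $\Delta$ with $F(a^*+\Delta)\le F(a^*)$. The Bregman divergence

$$\mathcal B(\Delta)=\frac1n\sum_i\{\ell_\tau(e_i-x_i^T\Delta)-\ell_\tau(e_i)+z_ix_i^T\Delta\}$$

has nonnegative summands and satisfies

$$\mathcal B(\Delta)\le\tfrac\lambda2\mathcal P_h(\Delta)+\lambda\{\mathcal P_h(a^*)-\mathcal P_h(a^*+\Delta)\}.$$

If $a^*=0$, this forces $\Delta=0$. Otherwise, let $S$ be the support of $a^*$ and let $k=|S|\vee h\le\bar k$. The triangle inequality gives

$$\frac{2\sqrt h}\lambda\mathcal B(\Delta)+\|\Delta\|_1\le4\|\Delta_S\|_1+3\sqrt h(\|\Delta\|_2+\|\Delta\|_X)\le10\sqrt k\,(\|\Delta\|_2\vee\|\Delta\|_X).$$

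If $\|\Delta\|_2\ge\|\Delta\|_X$, then Condition 4 applies to $\Delta$. Since $\kappa\le1$, in both cases $\|\Delta\|_2\vee\|\Delta\|_X\le\kappa^{-1/2}\|\Delta\|_X$. Hence

$$\|\Delta\|_1\le10\sqrt{k/\kappa}\,\|\Delta\|_X,\qquad\mathcal B(\Delta)\le5\lambda\sqrt{k/(h\kappa)}\,\|\Delta\|_X.\tag{10}$$

**Localization.** We use convexity as in Fan et al. (2018). Let $\rho=21\lambda\sqrt{k/(h\kappa)}$, and suppose that a minimizer $\tilde a$ has $\|\tilde a-a^*\|_X>\rho$. The segment from $0$ to $\tilde a-a^*$ then contains a point $\Delta$ with $\|\Delta\|_X=\rho$ and $F(a^*+\Delta)\le F(a^*)$.

Using (10), $\lambda=C_2\tau L/n$, $L\le4ht$ and the sample size condition, we obtain

$$\max_i|x_i^T\Delta|\le\|\Delta\|_1\le\frac{210\lambda k}{\kappa\sqrt h}\le\frac{840C_2\bar k\sqrt h\,t}{\kappa n}\,\tau\le\frac\tau2.$$

Each summand of $\mathcal B(\Delta)$ with $b_i=0$ therefore equals $(x_i^T\Delta)^2/2$. By Lemma 6 and (10),

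$$\mathcal B(\Delta)\ge\frac{\rho^2}2\Big(1-\frac{4L}n-\frac{C\bar k\sqrt h\,t}{\kappa n}\Big)\ge\frac{\rho^2}4.$$

But (10) also gives $\mathcal B(\Delta)\le5\rho^2/21$, a contradiction. Thus $\|\tilde a-a^*\|_X\le\rho$, and

$$\|\tilde a-a^*\|_2\le21\kappa^{-1}\lambda\sqrt{1\vee(|S|/h)}.\tag{11}$$

**Frobenius and nuclear norms.** Lemma 6 holds for all columns with probability at least $1-2qe^{-3t}\ge1-e^{-t}$. Summing the squares of (11) over the $g$ nonzero columns gives

$$\|\tilde A-A^*\|_F\le21\kappa^{-1}\lambda\sqrt{g+s/h}.$$

Since $A^*$ has rank at most $r$, we have $\|\check A-A^*\|_F\le2\|\tilde A-A^*\|_F$ and $\|\check A-A^*\|_*\le\sqrt{2r}\,\|\check A-A^*\|_F$. This proves Theorem 3.

**Adaptation.** Lemma 6 holds for all columns and all $h\in[\bar k]$ with probability at least $1-2pqe^{-3t}\ge1-e^{-t}$. Zero columns are then estimated by zero.

If column $j$ has $k_j\ge1$ nonzero entries, (11) gives $\|a_h-a^*\|_2\le\zeta_h$ for all $h\ge k_j$. The selected index is thus at most $k_j$, and its error is at most $3\zeta_{k_j}$.

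The formula for $\zeta_h^2$ defines a concave increasing function on $[0,p]$ that vanishes at zero. At most $rs_v$ of the $k_j$ are nonzero, and $\sum_jk_j\le rs_us_v$. Jensen's inequality gives $\sum_j\zeta_{k_j}^2\le rs_v\zeta_{s_u}^2$. The rank truncation is handled as above. ∎

## Appendix E Proofs of the Lemmas in Appendices B–D

We repeatedly use the following bounds for a centered variable $\xi$:

$$|\mathbb E\psi_\tau(\xi)|\le\tau^{-\delta}\mathbb E|\xi|^{1+\delta},\qquad\mathbb E\psi_\tau(\xi)^2\le\tau^{1-\delta}\mathbb E|\xi|^{1+\delta}.\tag{12}$$

### E.1 Proof of Lemma 2

For $d'\in\mathcal N(\mathcal K)$ and $l\ge0$, write

$$\chi_i=\psi_{16}(\rho_ld_i'),\qquad T(y)=\sum_i\psi_{\tau_l}(\chi_iy_i).$$

(a) Put $w_l=2^{l+2}w$, so that $\tau_lw_l=\rho_l^2/64$. Since $\alpha\le1/2$, we have $\rho_l\ge128N^{1/2-\alpha}w_l^\alpha$. By Hölder's inequality,

$$\|\chi\|_{1+\delta}\le2\rho_lN^{1/2-\alpha}\le\tau_lw_l^{1-\alpha}.$$

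Equivalently, $\sum_i|\chi_i|^{1+\delta}\le\tau_l^{1+\delta}w_l$. By (12), $|\mathbb ET(y)|\le\tau_lw_l$ and $\operatorname{Var}T(y)\le\tau_l^2w_l$. Lemma 7(a) then gives $|T(y)|\le4\tau_lw_l=\rho_l^2/16$ with probability at least $1-2e^{-w_l}$. The total failure probability is at most $\sum_{l\ge0}2e^{w-w_l}\le e^{-w}$.

(b) Suppose that $\|d\|_2\ge\rho_0$. Choose $l$ with $\rho_l\le\|d\|_2<2\rho_l$, and choose $d'\in\mathcal N(\mathcal K)$ with $\|\rho_ld'-d\|_2\le\rho_l/4$. Then $\|\chi-\psi_{16}(d)\|_2\le\rho_l/4$, where $\psi_{16}$ acts entrywise.

Since $\psi_{\tau_l}$ is nondecreasing and 1-Lipschitz,

$$T(y)-T(y')=\sum_i\theta_i\chi_id_i\qquad\text{with }\theta_i\in[0,1].$$

For $i\in I$, both $|\chi_iy_i|$ and $|\chi_iy_i'|$ are at most $128\le\tau_l$, so we may take $\theta_i=1$. For these indices we also have $\psi_{16}(d_i)=d_i$. Therefore

$$T(y)-T(y')\ge\sum_i\theta_i\psi_{16}(d_i)d_i-\frac{\rho_l\|d\|_2}4\ge\sum_{i\in I}d_i^2-\frac{\|d\|_2^2}4\ge\frac{\rho_l^2}4.$$

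The two tests bound the left side by $\rho_l^2/8$, a contradiction. ∎

### E.2 Proof of Lemma 3

We use the random separation argument of Dudley (1978). Let $y_1,\dots,y_J$, with $J\ge2$, be $1/4$-separated points of norm at most two in one of the images.

For $a\ne b$, the vectors $(y_a,1)$ and $(y_b,1)$ have length at most $\sqrt5$ and span a parallelogram of area at least $1/4$. Their angle is therefore at least $1/20$. An affine function with independent standard Gaussian coefficients takes opposite signs at $y_a$ and $y_b$ with probability at least $1/(20\pi)>1/63$.

By a union bound, there are $M=\ell+\lceil126\log J\rceil$ affine functions that vanish at none of the points and give them distinct sign patterns. Compose these functions with the polynomial map. Lemma 9 gives $J\le(8eM/\ell)^\ell$. Thus $x=(\log J)/\ell$ satisfies $x\le\log\{8e(2+126x)\}$, which implies $x\le C$. Summing over the $S$ images completes the proof. ∎

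### E.3 Proof of Lemma 4

Write $[y]$ for the point mass at $y$. For integers $l\ne0$, put $\pi_l=1\wedge|\eta l|^{1/\alpha}$ and $y_l=\eta l/\pi_l$. Note that $\epsilon\le\pi_l\le\epsilon|l|^{1/\alpha}$. Define

$$P_0=[0],\qquad P_{\eta l}=(1-\pi_l)[0]+\pi_l[y_l],\qquad Q=(1-\epsilon)[0]+\epsilon\sum_{l\ne0}2^{-|l|-1}[y_l].$$

For other $\theta$, let $P_\theta$ be the mixture with mean $\theta$ of the laws at the two neighboring points of $\eta\mathbb Z$.

*Moments.* If $|\eta l|\le1$, then $\pi_l|y_l|^{1+\delta}=1$, so $P_{\eta l}$ has centered $L_{1+\delta}$ norm at most $2$. If $|\eta l|>1$, it is a point mass. Hence $P_\theta$ has centered norm at most $2+\eta\le3$. In both cases $\epsilon|y_l|^{1+\delta}\le l^2$. The symmetric law $Q$ therefore has $(1+\delta)$th absolute moment at most $\sum_{l\ge1}l^22^{-l}=6$.

*Divergence.* We have $\mathrm{KL}(P_0\|Q)=-\log(1-\epsilon)\le2\epsilon$. For $l\ne0$,

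$$\mathrm{KL}(P_{\eta l}\|Q)\le2\epsilon+\pi_l\log\frac{\pi_l2^{|l|+1}}\epsilon\le2\epsilon+\epsilon|l|^{1/\alpha}\log\big(|l|^{1/\alpha}2^{|l|+1}\big)\le C_\delta\,\epsilon\,|l|^{1+1/\alpha}.$$

The two grid points next to $\theta$ have $|l|\le1+|\theta|/\eta$. The claim follows from convexity of the divergence. ∎

### E.4 Proof of Lemma 5

Let $M$ be the number of nonzero entries of $U$ that agree with $U'$ in position and sign. Then $\|U-U'\|_F^2\ge2r-2M/k$, so the event in question implies $M>rk/2$.

Given the earlier draws, each draw produces an agreement with probability at most $k/\{2(d-rk)\}\le k/d$. A union bound over sets of draws gives

$$\mathbb P(M>rk/2)\le2^{rk}(k/d)^{rk/2}=e^{-\beta}.$$

Both lower bounds on $\beta$ follow from $d/k\ge64$. ∎

### E.5 Proof of Lemma 6

By (12), $|(\mathbb Ez)^TXu|/n\le\tau^{-\delta}\|u\|_X$. The variables $\xi_i=(z_i-\mathbb Ez_i)/\tau$ satisfy $|\xi_i|\le2$ and $\mathbb E\xi_i^2\le L/n$. Let $Z$ be the supremum of $|\xi^TXu|$ over $h$-sparse unit vectors.

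Take $\gamma=2\log(ep/h)$. Integrating the tail in Lemma 7(a), each coordinate of $X^T\xi$ has $L_\gamma$ norm at most $C(\sqrt{L\gamma}+\gamma)$. Since $Z\le h^{1/2-1/\gamma}\|X^T\xi\|_\gamma$ and $h\gamma\le2L$,

$$\mathbb EZ\lesssim\sqrt h\,(p/h)^{1/\gamma}(\sqrt{L\gamma}+\gamma)\lesssim L.$$

Every $h$-sparse unit vector satisfies $|x_i^Tu|\le\sqrt h$ and $\|u\|_X^2\le\phi\wedge h$. By Lemma 7(b), with probability at least $1-e^{-3t}$,

$$Z\lesssim L+\sqrt{L(\phi\wedge h)t}+\sqrt h\,t\lesssim L.$$

Split an arbitrary $u$ into blocks of $h$ coordinates in decreasing order of magnitude. This gives $|\xi^TXu|\le Z(\|u\|_2+\|u\|_1/\sqrt h)$. The first inequality follows for $C_2$ large, because $\tau^{-\delta}=\tau L/n=\lambda/C_2$.

For the second inequality, Markov's inequality gives $\mathbb Eb_i\le4L/n$. Apply Lemma 7(a) with $x=6t$ to each entry of $\sum_i(b_i-\mathbb Eb_i)x_ix_i^T$. With probability at least $1-2p^2e^{-6t}\ge1-e^{-3t}$, all entries are at most $C(\sqrt{Lt}+t)\lesssim\sqrt h\,t$ in absolute value. The quadratic form of this matrix at $u$ is then at most $C\sqrt h\,t\,\|u\|_1^2$. ∎

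## Appendix F Technical Lemmas

**Lemma 7** (Bernstein's and Talagrand's Inequalities; for (b) see Massart, 2000). *Let $\xi_1,\dots,\xi_n$ be independent and centered. Let $\mathcal F\subset\mathbb R^n$ satisfy $|f_i\xi_i|\le b$ and $\sum_if_i^2\mathbb E\xi_i^2\le v$ for all $f\in\mathcal F$. Let $x>0$.*

*(a) For each $f\in\mathcal F$, $\ \mathbb P(|f^T\xi|>\sqrt{2vx}+2bx/3)\le2e^{-x}$.*

*(b) With $Z=\sup_{f\in\mathcal F}|f^T\xi|$, $\ \mathbb P\{Z>C(\mathbb EZ+\sqrt{vx}+bx)\}\le e^{-x}$.*

**Lemma 8** (Rudelson and Vershynin, 2008; see Foucart and Rauhut, 2013, Chapter 12). *Let $x_1,\dots,x_n\in[-1,1]^p$, let $k\le n$, and let $\varepsilon_i$ be independent random signs. With suprema over $k$-sparse unit vectors,*

$$\mathbb E\sup_u\Big|\sum_i\varepsilon_i(x_i^Tu)^2\Big|\lesssim\sqrt{k\log^2(2k)\log(2p)\log(2n)}\ \sup_u\Big\{\sum_i(x_i^Tu)^2\Big\}^{1/2}.$$

**Lemma 9** (Warren, 1968). *Any $M\ge\ell$ real polynomials of degree at most two in $\ell$ variables realize at most $(8eM/\ell)^\ell$ sign patterns in $\{-1,1\}^M$.*

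**Lemma 10** (Generalized Fano Inequality; see Chen et al., 2016). *Suppose that every open ball of radius $\rho$ has mass at most $e^{-\beta}$ under the prior of $A$, where $\beta>0$. Then every possibly randomized estimator $\bar A$ based on $Y$ satisfies*

$$\mathbb P(\|\bar A-A\|<\rho)\le\{I(A;Y)+\log2\}/\beta.$$

*Moreover, $I(A;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|A}\|\mathbb Q)$ for every fixed law $\mathbb Q$.*
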